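\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Rem}{Remark}[section]
\newcommand{\tm}{\widetilde m}
\newcommand{\tu}{\widetilde u}
\newcommand{\hm}{\widehat m}
\newcommand{\hu}{\widehat u}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\allowdisplaybreaks

\title[Exponential sensitivity for the 2D Landau-Lifshitz-Gilbert equation]{Exponential sensitivity in the magnetization control problem for the 2D Landau-Lifshitz-Gilbert equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The sensitivity of the Landau-Lifshitz-Gilbert equation $m_t=m\times(\Delta m+u)-m\times(m\times(\Delta m+u))$ is studied on a smooth bounded planar domain, with Neumann boundary data and a fixed time horizon. For the cost functional of Patnaik and Sakthivel, we show that the Lipschitz constant of the control-to-state operator on the controls of cost below $R$ lies between $\exp(cR/\log^3R)$ and $\exp(CR)$ for large $R$. For $u=0$ we find the exact order. Among solutions bounded by a large number $N$ in $H^2$, the logarithm of the largest $L^2$ amplification of an infinitesimal perturbation is comparable to $N^2/\log^3N$. Finally, we consider the global optimality condition which asks the adjoint state to be small. We show that, for general box constraints, its constant cannot depend on the domain and the horizon alone. We prove a replacement with an exponential factor, and show that the exponent is optimal up to the cube of a logarithm. The counterexamples use boxes that exclude the zero field.
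\end{abstract}
\maketitle

\section{Introduction}

The Landau-Lifshitz-Gilbert (LLG) equation describes how the magnetization of a ferromagnet responds to an applied field. When the field is designed by optimization, two quantitative questions arise. How strongly can a small error in the field be amplified? And when can a field that satisfies the first-order conditions be certified as globally optimal?

Let $\Omega\subset\mathbb R^2$ be a smooth bounded domain, and let $T>0$. We keep the exchange energy and an applied field $u$, and normalize the physical constants to one. The magnetization $m:\Omega\times[0,T]\to\mathbb S^2$ then solves
\begin{equation}\label{NLP}
\begin{cases}
m_t=m\times(\Delta m+u)-m\times(m\times(\Delta m+u))&\text{in }\Omega_T:=\Omega\times(0,T],\\
\partial_\eta m=0\ \text{ on }\partial\Omega\times[0,T],\qquad m(\cdot,0)=m_0&\text{in }\Omega,
\end{cases}
\end{equation}
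where $\eta$ is the outer normal and
\begin{equation}\label{IC}
m_0\in H^2(\Omega),\qquad \partial_\eta m_0=0\ \text{ on }\partial\Omega,\qquad |m_0|=1.
\end{equation}
Patnaik and Sakthivel \cite{PS} minimize, under box constraints on $u$, the functional
\begin{equation}\label{CF}
\mathcal J(m,u)=\frac14\int_{\Omega_T}|\nabla m-\nabla m_d|^4+\frac12\int_\Omega|m(T)-m_\Omega|^2+\frac12\int_{\Omega_T}\big(|u|^2+|\nabla u|^2\big).
\end{equation}
Their analysis rests on the Lipschitz continuity of $u\mapsto m$ on the controls of cost below $R$ \cite[Lemma 4.2]{PS}. Their estimates give a Lipschitz constant of size $\exp\exp(CR^2)$. Their last result \cite[Theorem 2.7]{PS} states that a stationary control $\tu$, with state $\tm$ and adjoint state $\phi$, is globally optimal whenever
\begin{equation}\label{PSC}
C(\Omega,T)\Big\{1+\|\tm\|_{L^\infty(0,T;H^2)}+\|\tu\|_{L^2(0,T;H^1)}\Big\}\,\|\phi\|_{L^2(\Omega_T)}\le\frac12 .
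\end{equation}

For $u=0$, weak solutions were constructed in \cite{AS}, regular solutions in \cite{CF}, and solutions that blow up in \cite{WZZ}. Optimal control was treated in one dimension in \cite{DKPS}, and in two dimensions for small data in \cite{PS0}. Conditions of the type \eqref{PSC} go back to \cite{ADH}, and one for the Landau-Lifshitz-Bloch equation is given in \cite{PS2}. The standard stability estimate in two dimensions, familiar from Struwe's work on the harmonic map flow \cite{St}, carries the factor $\exp(C\int_{\Omega_T}|\nabla m|^4)$. It is not evident that this factor reflects a real instability. Every finite-energy harmonic map $\mathbb R^2\to\mathbb S^2$ minimizes the energy in its homotopy class, and equivariant ones of high degree are dynamically stable within their symmetry class \cite{GNT}. We know of no earlier result that determines how large the factor has to be.

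\smallskip
\noindent{\bf Our contributions are the following.}
\begin{itemize}
\item For all admissible data, the Lipschitz constant is $\exp(R^{1+o(1)})$. The lower bound uses two concentric rings of degrees $k$ and $-k$, of radius about $\lambda$. Their attraction is exponentially small in $k$. For $k\sim\log(1/\lambda)$ they can therefore be held in place almost for free, and their cost is of order $k^3\lambda^{-2}$. Nevertheless, they are unstable at a rate of order at least $\lambda^{-2}$.

\item Without a field, the logarithmic loss in this example is real, and the example is optimal up to constants. We improve the standard factor $\exp(CN^2)$, where $N$ bounds the $H^2$ norm, to $\exp(CN^2/\log^3N)$, and we prove a matching lower bound. The improvement uses the repulsion between the holomorphic and antiholomorphic parts of an almost harmonic map. This effect was discovered by Topping \cite{To} and developed by Waldron \cite{Wa}. Our new ingredient is a sharp bound for the distance between the two parts in terms of the $H^2$ norm, with no fixed bound on the energy.

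\item The proof of \eqref{PSC} in \cite{PS} uses the Lipschitz constant, which depends on $R$ and $m_0$. We show that some dependence of this kind is unavoidable: \eqref{PSC} is not sufficient for any constant $C(\Omega,T)$, even if the brace is raised to any power. We then give a condition whose constant does depend only on $\Omega$ and $T$, and we show that it is nearly the best possible.
\end{itemize}

Section \ref{S2} states the results and collects the basic identities. Section \ref{S3} proves the stability estimates. Section \ref{S4} constructs the rings and determines the growth of the Lipschitz constant. Section \ref{S5} treats the equation without a field, and Section \ref{S6} treats global optimality.

\section{Main Results and Function Spaces}\label{S2}

\subsection{Main Results}
Put
$$\cV=L^2(0,T;H^1(\Omega)),\qquad \cM=\{m\in L^2(0,T;H^3(\Omega)):\ m_t\in L^2(0,T;H^1(\Omega))\}.$$
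A \emph{regular solution} is a solution of \eqref{NLP} in $\cM$. It is unique, and it solves
\begin{equation}\label{EP}
m_t-\Delta m=|\nabla m|^2m+m\times\Delta m+m\times u-m\times(m\times u).
\end{equation}
Let $\mathcal U\subset\cV$ be the set of controls that have a regular solution $G(u)$. The set $\mathcal U$ is open and $G:\mathcal U\to\cM$ is smooth (see \cite[Proposition 5.1]{PS0} and \cite[Lemma 4.1, Proposition 4.1]{PS}). We write $\mathcal I(u)=\mathcal J(G(u),u)$ and $\mathcal U_R=\{u\in\mathcal U:\mathcal I(u)<R\}$, and we define
$$L(R)=\sup\left\{\frac{\|G(u_1)-G(u_2)\|_{\cM}}{\|u_1-u_2\|_{\cV}}:\ u_1\ne u_2\in\mathcal U_R\right\}.$$

\begin{Thm}[Growth of the Lipschitz Constant]\label{T1}
Let $m_0$ satisfy \eqref{IC}, and let $m_\Omega\in L^2(\Omega)$ and $\nabla m_d\in L^4(\Omega_T)$. There are $c,C>0$, depending on $\Omega$, $T$ and these data, such that for all large $R$
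$$c\,\frac{R}{\log^3R}\le\log L(R)\le C\,R .$$
The lower bound still holds if the states are compared only in $L^2(\Omega)$ at time $T$.
\end{Thm}

Next, let $u=0$ and let the initial datum vary. Consider all regular solutions with $\|m\|_{L^\infty(0,T;H^2)}\le N$, and all nonzero solutions $z\perp m$ of the linearization of \eqref{NLP} at $m$. Let $\Gamma(N)$ be the supremum of $\|z(T)\|_{L^2}/\|z(0)\|_{L^2}$ over these pairs.

\begin{Thm}[Exact Order without a Field]\label{T2}
There are $c,C>0$, depending only on $\Omega$ and $T$, such that for all large $N$
$$c\,\frac{N^2}{\log^3N}\le\log\Gamma(N)\le C\,\frac{N^2}{\log^3N}.$$
\end{Thm}

We turn to the control problem. Given $a,b\in L^\infty(\Omega_T;\mathbb R^3)$, the admissible set is
$$\mathcal U_{ad}=\{u\in\mathcal U:\ a\le u\le b\ \text{componentwise},\ \ \mathcal I(u)\le R/2\}.$$
Assume that $m_\Omega\in L^2(\Omega)$ and $\nabla m_d\in L^6(\Omega_T)$. Let $\tm=G(\tu)$ and $e=\tm-m_d$. Write the linearization of \eqref{EP} in $m$ at $(\tm,\tu)$ as $\mathcal Lz=z_t-\Delta z-\cdots$, acting on all $\mathbb R^3$-valued $z$. The adjoint state $\phi$ of \cite[Theorem 2.4]{PS} is the unique weak solution of
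\begin{equation}\label{AS}
\mathcal L^*\phi=-\nabla\cdot(|\nabla e|^2\nabla e),\qquad \phi(T)=\tm(T)-m_\Omega,
\end{equation}
with the natural boundary condition. By the proof of \cite[Theorem 2.5]{PS},
\begin{equation}\label{DER}
\mathcal I'(\tu)h=(\tu,h)_{\cV}+\int_{\Omega_T}\big(\phi\times\tm+\tm\times(\phi\times\tm)\big)\cdot h .
\end{equation}
We call $\tu\in\mathcal U_{ad}$ \emph{stationary} if $\mathcal I'(\tu)(u-\tu)\ge0$ for all $u\in\mathcal U_{ad}$. We write $f_-=\max(-f,0)$.

\begin{Thm}[Global Optimality Condition]\label{T3}
There is $C_*=C_*(\Omega,T)$ with the following property. Let $\tu$ be stationary, and put
$$\Theta=\big(2+\|m_0\|_{H^2}+\|\tu\|_{\cV}\big)\exp\Big(\|\nabla\tm\|^4_{L^4(\Omega_T)}+\|(\tu\cdot\tm)_-\|^2_{L^2(\Omega_T)}\Big).$$
If $\Theta^{C_*}\|\phi\|_{L^2(\Omega_T)}\le1$, then $\tu$ is the unique minimizer of $\mathcal I$ on $\mathcal U_{ad}$.
\end{Thm}

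Both terms in the exponential are needed.

\begin{Thm}[Necessity of the Exponential]\label{T4}
There are $c,C>0$, depending only on $\Omega$ and $T$, with the following property. For every large $K$, one can choose a constant $m_0\in\mathbb S^2$, targets $m_\Omega,m_d$ as above, bounds with $b-a\ge1$, a level $R$, and a stationary control $\tu$ that is not even a local minimizer, such that
$$\|\tm\|_{L^\infty(0,T;H^2)}+\|\tu\|_{\cV}\le K^C.$$
Moreover, either one of the following can be arranged:
\begin{enumerate}
\item[(i)] $\tu\cdot\tm\ge0$, \ $\|\nabla\tm\|^4_{L^4(\Omega_T)}\le K$ \ and \ $\|\phi\|_{L^2(\Omega_T)}\le\exp(-cK/\log^3K)$;
\item[(ii)] $\nabla\tm=0$, \ $\|(\tu\cdot\tm)_-\|^2_{L^2(\Omega_T)}\le K$ \ and \ $\|\phi\|_{L^2(\Omega_T)}\le\exp(-cK)$.
\end{enumerate}
In particular, \eqref{PSC} does not imply optimality for any constant $C(\Omega,T)$.
\end{Thm}

\begin{Rem}
The boxes in Theorem \ref{T4} depend on $K$ and do not contain the zero field. We do not decide what happens for boxes that contain it. We also do not decide whether the factor $\log^3$ is needed in Theorem \ref{T1} and Theorem \ref{T4}(i).
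\end{Rem}

\subsection{Function Spaces and Identities}
We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, and $\|\cdot\|=\|\cdot\|_2$. Unless stated otherwise, constants depend only on $\Omega$ and $T$. We use the embedding $\cM\hookrightarrow C([0,T];H^2)$ and Ladyzhenskaya's inequality $\|f\|_4^2\le C\|f\|\,\|f\|_{H^1}$. Under the Neumann condition we also have $\|\nabla^2m\|\le C\|\Delta m\|$ and $\|\nabla^2m\|_{H^1}\le C\|\nabla\Delta m\|$.

For a map $m$ into $\mathbb S^2$, let $\tau(m)=\Delta m+|\nabla m|^2m$. Then $|\Delta m|^2=|\tau|^2+|\nabla m|^4$. For a tangent field $z$, let $Jz=m\times z$, and let $D_jz$ be the tangential part of $\partial_jz$. Equation \eqref{NLP} reads $m_t=(1+J)(\tau+u^\top)$, where $\top$ denotes the tangential part. Hence every sphere-valued $m\in\cM$ with $\partial_\eta m=0$ is the regular solution for the tangential control
\begin{equation}\label{CON}
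u[m]=\tfrac12(m_t-m\times m_t)-\tau(m)\in\cV .
\end{equation}
Put $\psi_\pm=\frac12(\partial_1m\mp J\partial_2m)$ and $\omega=m\cdot(\partial_1m\times\partial_2m)$. Since $[D_1,D_2]=-\omega J$, we have the classical identities (compare \cite[Section 2]{Wa})
\begin{equation}\label{BOC}
\begin{gathered}
|\psi_+|^2+|\psi_-|^2=\tfrac12|\nabla m|^2,\qquad |\psi_+|^2-|\psi_-|^2=\omega,\qquad (D_1\pm JD_2)\psi_\pm=\tfrac12\tau,\\
(D_1\mp JD_2)(D_1\pm JD_2)=D_1^2+D_2^2\pm\omega .
\end{gathered}
\end{equation}
A variation $h$ of the control and the tangent variation $z$ of the state are related by
\begin{equation}\label{LIN}
D_tz=(1+J)\big(-\cN z-\cH z-(u\cdot m)z+h^\top\big),\qquad \partial_\eta z=0,
\end{equation}
where
$$\cN z=-(D_1^2+D_2^2)z-\tfrac12|\nabla m|^2z,\qquad \cH z=\sum_j(z\cdot\partial_jm)\,\partial_jm-\tfrac12|\nabla m|^2z .$$
The operator $\cN$ is self-adjoint and commutes with $J$. The pointwise norm of $\cH$ is $2|\psi_+||\psi_-|$.

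Finally, let $S(w)=(2w,1-|w|^2)/(1+|w|^2)\in\mathbb C\times\mathbb R$, so that $S(0)=e_3$. For $m=S(w)$ and a constant field $u=\beta e_3$, equation \eqref{NLP} becomes
\begin{equation}\label{STE}
w_t=(1+i)\Big(\Delta w-\frac{2\bar w}{1+|w|^2}\sum_j(\partial_jw)^2-\beta w\Big).
\end{equation}

\section{Stability Estimates}\label{S3}

In the next proposition, only scale-invariant quantities appear in the exponentials.

\begin{Pro}\label{PS}
Let $m=G(u)$, $\tm=G(\tu)$, $\hm=m-\tm$ and $\hu=u-\tu$. Put $X=2+\|m\|_{\cM}+\|\tm\|_{\cM}+\|u\|_{\cV}+\|\tu\|_{\cV}$. Then
\begin{align}
\|m\|_{\cM}&\le\big(2+\|m_0\|_{H^2}+\|u\|_{\cV}\big)^C\exp\big(C\|\nabla m\|^4_{L^4(\Omega_T)}\big),\label{E1}\\
\|\hm(t)\|&\le C\|\hu\|_{\cV}\exp\Big(C\int_0^t\|\nabla m\|_4^4+\|\nabla\tm\|_4^4+\|(\tu\cdot(m+\tm))_-\|^2\,ds\Big),\label{E2}\\
\|\hm\|_{\cM}&\le X^C\big(\|\hu\|_{\cV}+\|\hm\|_{L^\infty(0,T;L^2)}\big).\label{E3}
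\end{align}
\end{Pro}

\begin{proof}
Take the gradient of \eqref{EP} and test with $-\nabla\Delta m$. The term $m\times\nabla\Delta m$ drops out. Since $|\nabla m|^2\le|\Delta m|$, we get
$$\frac12\frac{d}{dt}\|\Delta m\|^2+\|\nabla\Delta m\|^2\le C\big(\|\nabla m\|_4\|\nabla^2m\|_4+\|\nabla u\|+\|u\|_4\|\nabla m\|_4\big)\|\nabla\Delta m\|.$$
Let $y=(1+\|\Delta m\|^2)^{1/2}$, so that $\|\nabla m\|_4^2\le y$. The inequalities of Ladyzhenskaya and Young give
$$(y^2)'+\|\nabla\Delta m\|^2\le C\|\nabla m\|_4^4\,y^2+C\|u\|_{H^1}^2\,y .$$
Gronwall's inequality, applied to $y$, bounds $m$ in $L^\infty(0,T;H^2)$, and an integration then bounds it in $L^2(0,T;H^3)$. The equation bounds $m_t$. This proves \eqref{E1}.

Next, test the difference of the two equations with $\hm$. Using $m\cdot\hm=-\tm\cdot\hm=\frac12|\hm|^2$, we find
$$\frac12\frac d{dt}\|\hm\|^2+\|\nabla\hm\|^2\le\frac12\int_\Omega\big(|\nabla m|^2+|\nabla\tm|^2-\tu\cdot(m+\tm)\big)|\hm|^2+\int_\Omega|\nabla\tm||\nabla\hm||\hm|+2\|\hu\|\|\hm\|.$$
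For $V\ge0$ we have $\int V|\hm|^2\le\frac14\|\hm\|_{H^1}^2+C\|V\|^2\|\hm\|^2$. Gronwall's inequality now gives \eqref{E2}.

Finally, write $\hm_t-\Delta\hm-\tm\times\Delta\hm=f$. The function $f$ is the sum of $\hm\times\Delta m$, of $|\nabla m|^2\hm$, of $(\nabla(m+\tm)\cdot\nabla\hm)\tm$, and of the difference of the field terms. Take the gradient and test with $-\nabla\Delta\hm$. H\"older's inequality and the embedding $W^{1,4}\hookrightarrow L^\infty$ give
$$\|\hm\|_{\cM}\le X^C\big(\|\hu\|_{\cV}+\|\hm\|_{L^\infty(0,T;W^{1,4})}+\|\hm\|_{L^2(0,T;W^{2,4})}\big).$$
We have $\|\hm\|_{W^{1,4}}\le C\|\hm\|^{1/4}\|\hm\|_{H^2}^{3/4}$ and $\|\hm\|_{W^{2,4}}\le C\|\hm\|^{1/6}\|\hm\|_{H^3}^{5/6}$. Young's inequality then yields \eqref{E3}.
\end{proof}

\section{The Control-to-State Operator}\label{S4}

\subsection{A Pair of Rings}
We may assume that $0\in\Omega$. For a large integer $k$, put
$$\lambda=e^{-k/100},\qquad\mu=k/\lambda,\qquad x=re^{i\theta},\qquad s=\log(r/\lambda).$$
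Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $(-\infty,2]$ and $\chi=0$ on $[3,\infty)$. For $0\le A\le e^k$, define
$$M_A=S\Big(\frac{A\,\chi(s)\,e^{ik\theta}}{\cosh ks}\Big)=(e^{ik\theta}\sin\vartheta,\cos\vartheta),\qquad\tan\frac\vartheta2=\frac{A\chi(s)}{\cosh ks}.$$
The map $M_A$ is smooth and equals $e_3$ for $r\ge e^3\lambda$. We write $M=M_{e^k}$. This map has one ring near $s=-1$ and one near $s=1$, and it is close to $-e_3$ between them.

Let $E_A$ be the unit tangent field along $M_A$ in the direction of $dS[1]$. We identify the tangent field $(\operatorname{Re}\zeta)E_A+(\operatorname{Im}\zeta)JE_A$ with the complex function $\zeta$. Then $J$ is multiplication by $i$, and
\begin{equation}\label{FRA}
D_r=\partial_r,\qquad D_\theta=\partial_\theta-ik(1-\cos\vartheta),\qquad D_A=\partial_A .
\end{equation}

\begin{Lem}\label{LR}
For large $k$, for $0\le A\le e^k$ and for $j\le4$, we have $|\nabla^jM_A|+|\nabla^jE_A|\le C\mu^j$, and
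\begin{gather*}
\|M_A\|_{H^2}^2+\|\nabla M_A\|_4^4\le Ck^3\lambda^{-2},\qquad\|\tau(M_A)\|_{H^1}^2\le Ck^5\lambda^{-4}(1+A)^{-4}+1,\\
\|\partial_AM_A\|_{H^1}^2+\|M_A\times\partial_AM_A\|_{H^1}^2\le Ck(1+A)^{-2}.
\end{gather*}
For $M$ we have $\|\tau(M)\|_{W^{1,\infty}}+\|\cH\|_{W^{1,\infty}}\le\lambda^{90}$.
\end{Lem}

\begin{proof}
For $s\ge2$, the stereographic coordinate of $M_A$ is at most $2Ae^{-2k}\le2\lambda^{100}$, and each spatial derivative costs a factor $C\mu$. This region is negligible in every estimate.

For $s\le2$ we have $\vartheta_s=-k\tanh(ks)\sin\vartheta$. Let $e_\vartheta=(e^{ik\theta}\cos\vartheta,-\sin\vartheta)$. For $A>0$, a direct computation gives $\partial_AM_A=A^{-1}\sin\vartheta\,e_\vartheta$ and
\begin{align*}
\tau(M_A)&=\frac{\vartheta_{ss}-k^2\sin\vartheta\cos\vartheta}{r^2}\,e_\vartheta=-\frac{k^2}{r^2A^2}\sin\vartheta\,(1-\cos\vartheta)\,e_\vartheta,\\
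|\cH|&=\frac{|\vartheta_s^2-k^2\sin^2\vartheta|}{2r^2}=\frac{k^2(1-\cos\vartheta)^2}{2r^2A^2}.
\end{align*}
Each spatial derivative costs a factor $Ck/r$. Put $s_A=k^{-1}\log\max(A,1)\in[0,1]$. Then
$$\sin\vartheta\le C\min(A,1)\,e^{-k\left||s|-s_A\right|},\qquad1-\cos\vartheta\le C\min\big(1,A^2e^{-2k|s|}\big).$$
These bounds absorb the negative powers of $r/\lambda$ and give the pointwise estimates. They also give $\int\sin^2\vartheta\,e^{-js}ds\le C\min(A,1)^2/k$ for $0\le j\le4$. Since $dx=r^2\,ds\,d\theta$, the integral estimates follow.
\end{proof}

In the rest of this section, $\cN$ and $\cH$ refer to $M$. Let $-\Lambda$ be the lowest eigenvalue of $\cN$, and let $\zeta_0$ be an eigenfunction with $\|\zeta_0\|=1$.

\begin{Lem}\label{LE}
We have $c\lambda^{-2}\le\Lambda\le C\mu^2$, and $\|\zeta_0\|_{H^j}\le C\mu^j$ for $j\le3$.
\end{Lem}

\begin{proof}
The upper bounds follow from Lemma \ref{LR} and elliptic regularity. For the lower bound, take $\zeta=f(s)e^{i(2k-1)\theta}$ with $f$ real, and put $V=k(1+\cos\vartheta)-1$. We have
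$$|V_s|=k\sin\vartheta\,|\vartheta_s|\le\tfrac12(\vartheta_s^2+k^2\sin^2\vartheta)=\tfrac12r^2|\nabla M|^2.$$
Hence \eqref{FRA} gives
$$(\cN\zeta,\zeta)\le2\pi\int\big(f_s^2+V^2f^2-|V_s|f^2\big)\,ds.$$
The function $V$ decreases for $s<0$ and increases for $s>0$. Also $V\ge-1$ everywhere, $V\ge k$ for $|s|\ge3/2$, and $V(0)\le-1/2$. Choose $f=\exp(-\operatorname{sgn}(s)\int_0^sV)$. The integrand is then $-\operatorname{sgn}(s)(Vf^2)_s$, so its integral over $\mathbb R$ equals $2V(0)\le-1$.

Since $f\le C\min(1,e^{-k(|s|-3/2)})$, replacing $f$ by $\chi f$ changes the integral by $O(k^2e^{-k})$. The resulting function $\zeta$ lies in $H^1(\Omega)$ and satisfies $\|\zeta\|^2\le C\lambda^2$. This proves the lemma.
\end{proof}

\begin{Lem}\label{LG}
Suppose that $\zeta_t=-(1+i)\cN\zeta+\mathcal B(t)\zeta$ for $0\le t\le T$, where $\mathcal B(t):H^1\to L^2$ is real-linear with norm at most $\lambda^{10}$. Then, for large $k$,
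$$\|\zeta(t)-e^{-(1+i)t\cN}\zeta(0)\|\le\lambda e^{\Lambda t}\|\zeta(0)\|,\qquad\|\zeta(t)\|_{H^1}\le C(\mu+t^{-1/2})e^{\Lambda t}\|\zeta(0)\|.$$
\end{Lem}

\begin{proof}
We have $\|\nabla\zeta\|^2\le2(\cN\zeta,\zeta)+C\mu^2\|\zeta\|^2$. By the spectral theorem, $e^{-(1+i)t\cN}$ has norm $e^{\Lambda t}$ on $L^2$, and norm at most $C(\mu+t^{-1/2})e^{\Lambda t}$ from $L^2$ to $H^1$. Since $\mu\lambda^{10}=o(\lambda)$, Duhamel's formula gives the second estimate and then the first.
\end{proof}

\subsection{The Lipschitz Constant}

\begin{proof}[Proof of Theorem \ref{T1}]
Here the constants may depend on the data. For large $R$, every $u\in\mathcal U_R$ satisfies $\|\nabla G(u)\|^4_{L^4(\Omega_T)}+\|u\|_{\cV}^2\le CR$. The upper bound therefore follows from Proposition \ref{PS}.

For the lower bound we prescribe a path $m$ and take $u=u[m]$. On $[0,T/4]$ we use a fixed path from $m_0$ to $e_3$, constructed as follows. The set $\overline\Omega$ is homotopy equivalent to a graph, so $m_0$ is null-homotopic. Choose a finite chain of uniformly close continuous maps into $\mathbb S^2$ from $m_0$ to $e_3$. Apply the Neumann heat semigroup to each of them for a short time $\epsilon$. Follow $e^{t\Delta}m_0$ up to $t=\epsilon$, then interpolate linearly along the chain, and normalize. The resulting path has the regularity of $\cM$ and satisfies the Neumann condition.

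For $t\ge T/4$, let $m=M_{A(t)}$, where
$$A(t)=\min\big\{k\sinh\big(k\lambda^{-2}(t-T/4)\big),\ e^k\big\}.$$
The value $e^k$ is reached within a time $\lambda^2$. Until then $A'=k\lambda^{-2}\sqrt{k^2+A^2}$. By Lemma \ref{LR},
$$\|u\|_{\cV}^2\le C+C\int_0^{e^k}\Big(\frac{kA'}{(1+A)^2}+\frac{k^5\lambda^{-4}}{(1+A)^4A'}\Big)\,dA\le Ck^3\lambda^{-2}.$$
Consequently $\mathcal I(u)\le C_1k^3\lambda^{-2}$. Given $R$, take the largest $k$ with $C_1k^3\lambda^{-2}<R$. Then $u\in\mathcal U_R$ and $\lambda^{-2}\ge cR/\log^3R$.

Let $\zeta=0$ on $[0,T/2]$ and $\zeta=(4t/T-2)\zeta_0$ on $[T/2,3T/4]$. Define a tangential variation $h$ on these intervals by \eqref{LIN}, and put $h=0$ afterwards. Then $\|h\|_{\cV}\le C\mu^3$. Since $u\cdot m=0$, Lemma \ref{LG} applies on $[3T/4,T]$ with $\mathcal B=-(1+i)\cH$. Thus $z=G'(u)h$ satisfies $\|z(T)\|\ge\frac12e^{\Lambda T/4}$. The control $u+\epsilon h$ lies in $\mathcal U_R$ for small $\epsilon$. Letting $\epsilon\to0$, we obtain $L(R)\ge c\mu^{-3}e^{\Lambda T/4}$, and Lemma \ref{LE} completes the proof.
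\end{proof}

\section{The Equation without a Field}\label{S5}

\subsection{A Free Solution near the Rings}
We remove the small holding field by the Lyapunov-Perron method, that is, by solving for the unstable modes backward in time.

\begin{proof}[Proof of the lower bound in Theorem \ref{T2}]
Let $O(x)$ be the rotation with columns $E,JE,M$, where $E=E_{e^k}$. It is the identity near $\partial\Omega$. Write $m=O(x)S(\xi/2)$. As in \eqref{STE}, the equation with $u=0$ is semilinear in $\xi$:
\begin{equation}\label{XI}
\xi_t+(1+i)\cN\xi=(1+i)\big(\tau(M)-\cH\xi+F(x,\xi,\nabla\xi)\big),\qquad\partial_\eta\xi=0.
\end{equation}
Here $F$ is smooth, is a polynomial of degree two in $\nabla\xi$, and vanishes to second order at $(\xi,\nabla\xi)=0$. For $|\xi|\le1$, its coefficients and their $\xi$-derivatives are $O(\mu^2)$, and their $x$-derivatives are $O(\mu^3)$.

Let $P$ be the projection onto the negative spectral subspace of $\cN$. For $f\in L^6(\Omega_T)$, solve
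$$\xi_t+(1+i)\cN\xi=f,\qquad(1-P)\xi(0)=0,\qquad P\xi(T)=0.$$
Each part is evolved in the time direction in which it contracts, so $\sup_t\|\xi(t)\|\le C\|f\|_{L^6}$. Since $\xi(0)$ lies in the range of $P$, we have $\|\xi(0)\|_{H^3}\le C\mu^3\|\xi(0)\|$. Let $\mathcal X=W^{2,1}_6(\Omega_T)$, which embeds in $C([0,T];C^1(\overline\Omega))$. Maximal regularity for $\partial_t-(1+i)\Delta$ and interpolation of the lower-order terms give
$$\|\xi\|_{\mathcal X}\le C\mu^4\|f\|_{L^6}.$$
By Lemma \ref{LR} and the contraction principle, \eqref{XI} has a solution with $\|\xi\|_{\mathcal X}\le\lambda^{80}$. Using the equation once more, we find $\|\xi\|_{\cM}\le\lambda^{70}$. Hence $m$ is a regular solution, and $\|m\|^2_{L^\infty(0,T;H^2)}\le C_1k^3\lambda^{-2}$.

The linearization of \eqref{XI} at $\xi$ satisfies the hypothesis of Lemma \ref{LG}. Its solution with initial value $\zeta_0$ therefore grows by a factor of at least $\frac12e^{\Lambda T}$. The corresponding field $z$ satisfies $\frac12|\zeta|\le|z|\le|\zeta|$. It remains to take the largest $k$ with $C_1k^3\lambda^{-2}\le N^2$.
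\end{proof}

\subsection{Separation of the Two Orientations}
The next lemma is the source of the exponent $3$. It is related to the theorem of Jones and Wolff \cite{JW} that planar harmonic measure has dimension at most one, but we give a direct proof. The device of recovering a function from its square and its cube is familiar from \cite{Jo}.

\begin{Lem}\label{LJ}
There are absolute constants $\epsilon,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, and let $g\in C^{1,1}(\overline B_6)$ satisfy
$$-\Delta g\le e^{2g}+1,\qquad g\le\epsilon\kappa,\qquad\int_{B_6}e^{2g}|\nabla g|^2\le\epsilon\kappa^3,\qquad\big|\{g\le-\kappa\}\cap B_1\big|\ge1 .$$
Then $g<0$ in $B_1$.
\end{Lem}

\begin{proof}
Suppose that the claim fails along a sequence with $\epsilon\to0$ and $\kappa\to\infty$. Let $Z=\{g\le-\kappa\}\cap B_1$, and let $r(x)=\operatorname{dist}(x,\{g\ge0\})$, which is at most $2$ on $Z$. Apply Besicovitch's covering theorem to the discs $B(x,r(x)/2)\subset B_2$ with $x\in Z$. We find one such disc in which $Z$ has density at least $c>0$. For this $x$ and $r=r(x)$, put
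$$v(y)=-g(x+ry)/\kappa,\qquad|y|\le2 .$$
Then $v\ge-\epsilon$, and $v(y_0)=0$ for some $y_0$ with $|y_0|=1$. In $B_1$ we have $v\ge0$ and $\Delta v\le8/\kappa$. The weak Harnack inequality gives $v\ge c_1>0$ on $\overline B_{1/2}$.

On the annulus $\mathcal A=\{1/2<|y|<2\}$, let $U$ minimize the Dirichlet integral among the functions $U\le v$ that equal $c_1$ on the inner circle and $-\epsilon$ on the outer one. By the standard theory of the obstacle problem \cite[Chapter IV]{KS}, $U\in W^{2,q}_{loc}$ for all $q<\infty$, and
$$0\le\Delta U=\mathbf 1_{\{U=v\}}\Delta v,\qquad\nabla U=\nabla v\ \text{ on }\{U=v\}.$$
The maximum principle gives $-\epsilon\le U\le c_1$. Since $U$ is bounded and subharmonic, $|\nabla U|^2$ and $\Delta U$ are bounded in $L^1_{loc}$. On each compact subset of $\mathcal A$, the hypotheses give
\begin{equation}\label{CUB}
\int|\nabla U|^2\Delta U\le\frac{r^2}{\kappa^3}\int_{B_6}e^{2g}|\nabla g|^2+\frac4\kappa\int|\nabla U|^2\longrightarrow0 .
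\end{equation}

Let $f=\frac12(\partial_1U-i\partial_2U)$, so that $\bar\partial(f^j)=\frac j4f^{j-1}\Delta U$. By \eqref{CUB} and the Cauchy-Schwarz inequality, $\bar\partial(f^2)$ and $\bar\partial(f^3)$ tend to zero in $L^1_{loc}$. Also $f^2$ is bounded in $L^1_{loc}$. By the Cauchy formula, a subsequence of $f^2$ converges in $L^{3/2}_{loc}$ to a holomorphic function $h_2$. Thus $f$ is bounded in $L^3_{loc}$. In the same way, a subsequence of $f^3$ converges to a holomorphic function $h_3$, and $h_3^2=h_2^3$.

If $h_2\equiv0$, then $f\to0$. Otherwise $f\to h_3/h_2$ almost everywhere along a subsequence. This quotient is holomorphic, because its square is $h_2$. In both cases the $L^3_{loc}$ bound and Morrey's inequality show that $U$ converges locally uniformly to a harmonic function. The limit is nonnegative, and it vanishes at an interior point because $U(y_0)\le0$. Hence the limit is zero.

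On the other hand, $\Delta U\le8/\kappa$ for $1/2<|y|<1$. Comparison on this annulus gives $U\ge c_1\log_2(1/|y|)-o(1)$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{T2}]
Now $\cN$ and $\cH$ refer to $m(t)$. Since $(J\cN z,z)=0$, equation \eqref{LIN} gives
\begin{equation}\label{RATE}
\frac12\frac d{dt}\|z\|^2\le-(\cN z,z)+C\int_\Omega|\psi_+||\psi_-||z|^2 .
\end{equation}
By $|\nabla|z||\le|Dz|$ and Ladyzhenskaya's inequality, the right side is always at most $CN^2\|z\|^2$. The energy identity gives
$$\int_0^T\|\tau\|^2dt\le\tfrac12\|\nabla m_0\|^2\le CN.$$
So the times at which $t<N^{-2}$ or $\|\tau(t)\|>N^{3/5}$ contribute at most $CN^{9/5}$ to $\log\Gamma(N)$. Fix any other time. We claim that the right side of \eqref{RATE} is then at most $CN^2(\log N)^{-3}\|z\|^2$.

\emph{Step 1: pointwise bounds.} Rescale space by $N$ and time by $N^2$. Then $\nabla^2m$ and $m_t$ are bounded in $L^\infty_tL^2_x$, and $\nabla m$ is bounded in $L^\infty_tL^q_x$ for every $q\in[4,\infty)$. In particular, $m$ is uniformly H\"older continuous. On small cylinders it solves \eqref{STE} with $\beta=0$ in a rotated chart, and parabolic regularity bounds all its derivatives. The rescaled tension has $L^2$ norm at most $N^{-2/5}$. Interpolating and scaling back, we obtain
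$$|\nabla^jm|\le C_jN^j,\qquad|\tau|+N^{-1}|\nabla\tau|\le CN^{2-1/3}.$$

Near $\partial\Omega$, flatten the boundary conformally and reflect evenly. By the Neumann condition, the reflected map is of class $C^{2,1}$. It satisfies the bounds on $\tau$, the bounds on $\nabla^jm$ for $j\le3$, and $\|m\|_{H^2}\le CN$. The form $(\cN z,z)$ is conformally invariant, and it doubles under the reflection. We may therefore argue in interior discs.

The Hopf differential $\Phi=|\partial_1m|^2-|\partial_2m|^2-2i\,\partial_1m\cdot\partial_2m$ satisfies
$$|\Phi|=4|\psi_+||\psi_-|,\qquad\|\Phi\|\le CN,\qquad|\bar\partial\Phi|\le C|\tau||\nabla m|\le CN^{8/3}.$$
The Cauchy formula on discs of radius $N^{-5/6}$ gives $|\Phi|\le CN^{11/6}$. This disposes of the last term in \eqref{RATE}.

\emph{Step 2: one orientation in each disc.} Put
$$\kappa=\tfrac1{40}\log N,\qquad\delta=\tfrac12e^{-\kappa},\qquad d=\epsilon_1\kappa^{3/2}/N,$$
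where $\epsilon_1$ is a small constant. Rescale a disc of radius $6d$ to $B_6$. For large $N$, Step 1 gives in the new variables
$$|\psi_\pm|+|D\psi_\pm|\le C\kappa^3,\qquad|\tau|+|D\tau|+|\psi_+||\psi_-|\le\delta^4,\qquad\int_{B_6}|D\psi_\pm|^2\le C\epsilon_1^2\kappa^3 .$$
Let $g_\pm=\frac12\log(|\psi_\pm|^2+\delta^2)$. By \eqref{BOC}, for $\psi=\psi_\pm$,
$$\Delta|\psi|^2\ge2|D\psi|^2-2|\psi|^4-C\delta^4|\psi|,\qquad\big|\nabla|\psi|^2\big|^2\le|\psi|^2\big(2|D\psi|^2+C\kappa^3\delta^4\big).$$
It follows that $-\Delta g_\pm\le e^{2g_\pm}+1$. Moreover, $g_\pm\le C\log\kappa$ and $e^{2g_\pm}|\nabla g_\pm|^2\le|D\psi_\pm|^2$.

At every point one of $|\psi_\pm|$ is at most $\delta$, so one of $g_\pm$ is at most $-\kappa$. For one of the two signs this happens on at least half of $B_1$. If $\epsilon_1$ is small, Lemma \ref{LJ} applies to that sign. In the original variables, we conclude that one of $|\psi_\pm|$ is at most $1/d$ throughout the disc of radius $d$.

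\emph{Step 3: localization.} Let $z$ be supported in such a disc. The last identity in \eqref{BOC} gives $\int|Dz|^2\ge\left|\int\omega|z|^2\right|$. Since $\frac12|\nabla m|^2=\mp\omega+2|\psi_\pm|^2$, we get $(\cN z,z)\ge-2d^{-2}\|z\|^2$.

For general $z$, choose functions $\chi_j$ supported in such discs, with $\sum\chi_j^2=1$ and $\sum|\nabla\chi_j|^2\le Cd^{-2}$. Then
$$(\cN z,z)=\sum_j(\cN\chi_jz,\chi_jz)-\sum_j\int_\Omega|\nabla\chi_j|^2|z|^2\ge-Cd^{-2}\|z\|^2 .$$
Since $d^{-2}\le CN^2/\log^3N$, the claim follows. An integration of \eqref{RATE} completes the proof.
\end{proof}

\section{Global Optimal Control}\label{S6}

\subsection{The Sufficient Condition}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $u\in\mathcal U_{ad}$ satisfy $\mathcal I(u)\le\mathcal I(\tu)$, and use the notation of Proposition \ref{PS}. We must show that $\hu=0$. We start as in \cite[Section 6]{PS}. Subtracting the two state equations gives $\mathcal L\hm=\tm\times\hu-\tm\times(\tm\times\hu)+Q$, where
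$$|Q|\le C|\nabla\hm|^2+C|\hm|\big(|\nabla\tm||\nabla\hm|+|\Delta\hm|+|\hu|+|\tu||\hm|\big).$$
For any vectors $p,q$ we have $\frac14|p+q|^4\ge\frac14|p|^4+|p|^2p\cdot q+\frac1{12}|q|^4$. Together with \eqref{AS}, \eqref{DER} and stationarity, this gives
\begin{equation}\label{GAP}
d^2:=\|\hu\|_{\cV}^2+\|\nabla\hm\|^4_{L^4(\Omega_T)}\le12\,\|\phi\|_{L^2(\Omega_T)}\|Q\|_{L^2(\Omega_T)} .
\end{equation}

We first show that $d$ is small. The energy identity gives $\int_0^T\|\tau(m)\|^2dt\le\|\nabla m_0\|^2+2\|u\|^2_{\cV}$, and likewise for $\tm$. Since $|\Delta m|^2=|\tau|^2+|\nabla m|^4$ and $|\hm|\le2$, we get $\|Q\|_{L^2(\Omega_T)}\le C(\Theta+d)$. By \eqref{GAP}, $d^2\le C\Theta^{1-C_*}$. As $\Theta\ge2$, we have $d\le1$ if $C_*$ is large.

Next, observe that
$$\|(\tu\cdot(m+\tm))_-\|^2\le8\|(\tu\cdot\tm)_-\|^2+C\|\tu\|_{H^1}^2\|\hm\|.$$
As long as $\|\hm\|\le\Theta^{-2}$, estimate \eqref{E2} therefore gives $\|\hm\|\le\Theta^C\|\hu\|_{\cV}\le\Theta^Cd$, with $C$ independent of $C_*$. For large $C_*$ this is less than $\frac12\Theta^{-2}$. By continuity, the bound holds on all of $[0,T]$.

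Now \eqref{E1} and \eqref{E3} give $\|\hm\|_{\cM}\le\Theta^C\|\hu\|_{\cV}$. Hence $\|Q\|_{L^2(\Omega_T)}\le\Theta^C\|\hu\|_{\cV}^2$. For large $C_*$, inequality \eqref{GAP} forces $\hu=0$.
\end{proof}

\subsection{Stationary Controls That Are Not Optimal}
The idea is to amplify a perturbation by a factor $e^D$ and then to damp it by $e^{-D}$. The first variation of the final state is then of order one, while the second variation is of order at least $e^{2D}e^{-D}$. An exponentially small adjoint state is thus enough to make the second variation of the cost negative.

\begin{proof}[Proof of Theorem \ref{T4}]
We prove (i), and indicate the changes for (ii) at the end. We use the notation of Section \ref{S4}. Put
$$\sigma=\lambda^{20},\quad t_0=T/2,\quad t_1=t_0+\sigma,\quad t_2=t_0+2\sigma,\quad t_3=T-2\sigma,\quad t_4=T-\sigma,$$
and let $D=\Lambda(t_3-t_2)\ge c\lambda^{-2}$.

\emph{Step 1: the state after $t_0$.} On $[t_0,t_4]$ let $\tm=M_{A(t)}$ and $\tu=u[\tm]$. We take $A=0$ on $[t_0,t_1]$, $A=e^k$ on $[t_2,t_3]$ and $A(t_4)=0$, with $\log(1+A)$ affine on $[t_1,t_2]$ and on $[t_3,t_4]$. On $[t_4,T]$ we apply the constant field $\tu=\pm\beta e_1$, where $\beta=D/\sigma$. The sign is chosen in Step 2. On this last interval $\tm$ is constant in space, and it moves from $e_3$ towards $\pm e_1$. By Lemma \ref{LR}, on $[t_0,T]$ we have
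$$\tu\cdot\tm\ge0,\qquad\|\nabla\tm(t)\|_4^4\le Ck^3\lambda^{-2},\qquad\|\tm(t)\|_{H^2}+\|\tu(t)\|_{W^{2,\infty}}\le\lambda^{-C}.$$

\emph{Step 2: two variations.} For small $\epsilon$, let $m_\epsilon$ be the solution on $[t_0,T]$ with control $\tu$ and $m_\epsilon(t_0)=S(\epsilon\zeta_0/2)$. Write $m_\epsilon=\tm+\epsilon z+\epsilon^2y+o(\epsilon^2)$.

On $[t_0,t_2]$ and on $[t_3,t_4]$, equations \eqref{LIN} and \eqref{FRA} show that the coordinate $\zeta$ of $z$ satisfies
$$\zeta_t=(1+i)\Delta\zeta+O\big(\mu|\nabla\zeta|+\mu^2|\zeta|\big).$$
Over such a short interval, $\mu\|\zeta\|+\|\nabla\zeta\|$ grows by at most a bounded factor. Also $\zeta$ changes in $L^2$ by at most $C\sqrt\sigma(\mu\|\zeta\|+\|\nabla\zeta\|)$. On $[t_2,t_3]$ we use Lemma \ref{LG}. We conclude that $\zeta_*=\zeta(t_4)$ satisfies
\begin{equation}\label{AMP}
\tfrac12e^D\le\|\zeta_*\|\le2e^D,\qquad\|\zeta_*\|_{H^1}\le C\mu e^D .
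\end{equation}

On $[t_4,T]$, write $m_\epsilon=S(w)$. The function $(1\mp w)/(1\pm w)$ is a stereographic coordinate centred at $\pm e_1$. Put
$$W^\pm=e^{(1+i)\beta(t-t_4)}\,\frac{1\mp w}{1\pm w}=1+\epsilon W_1^\pm+\epsilon^2W_2^\pm+o(\epsilon^2).$$
By \eqref{STE},
$$(\partial_t-(1+i)\Delta)W_1^\pm=0,\qquad\big|(\partial_t-(1+i)\Delta)W_2^\pm\big|\le C|\nabla W_1^\pm|^2.$$
At time $t_4$ the function $w$ does not depend on the sign, and $W^\pm=1\mp2w+2w^2+O(w^3)$. Hence $W_1^\pm(t_4)=\mp\zeta_*$ and $(W_2^++W_2^-)(t_4)=\zeta_*^2$.

We have $\|\zeta_*^2\|_{H^{1/2}}\le C\|\zeta_*\|^2_{H^1}$, and $\|\nabla W_1^\pm\|^2_{L^4(\Omega\times(t_4,T))}\le C\|\zeta_*\|_{H^1}^2$. Duhamel's formula gives
$$\|(W_2^++W_2^-)(T)-\zeta_*^2\|\le C\sigma^{1/4}\|\zeta_*\|_{H^1}^2=o(e^{2D}).$$
Since $\|\zeta_*^2\|\ge c\|\zeta_*\|^2$, we have $\|W_2^\pm(T)\|\ge ce^{2D}$ for one of the signs. Fix this sign. The stereographic coordinate of $m_\epsilon(T)$ is $e^{-(1+i)D}W^\pm(T)$, so \eqref{AMP} yields
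\begin{equation}\label{VAR}
\|z(T)\|\le C,\qquad\|z(T)\|_4\le C\mu,\qquad\|y(T)^\top\|\ge ce^D .
\end{equation}
The same estimates show that the solution operator of \eqref{LIN} with $h=0$, from any time $t\ge t_0$ to time $T$, has norm at most $C$ on $L^2$.

\emph{Step 3: the adjoint state after $t_1$.} Let $\phi_1$ solve $\mathcal L^*\phi_1=0$ on $[t_0,T]$, with
$$\phi_1(T)=-e^{-D/2}\frac{y(T)^\top}{\|y(T)^\top\|}+\rho_T\,\tm(T).$$
The scalar function $\rho_T$ is chosen below. The operator $\mathcal L$ maps tangent fields to tangent fields. So $\phi_1^\top$ does not depend on $\rho_T$, and duality gives $\|\phi_1^\top(t)\|\le Ce^{-D/2}$.

For a scalar function $\nu$, the normal component of $\mathcal L(\nu\tm)$ is $\nu_t-\Delta\nu-2|\nabla\tm|^2\nu$. Its tangential component is an expression of first order in $\nu$, with coefficients bounded by $\lambda^{-C}$. Therefore $\rho=\phi_1\cdot\tm$ solves the Neumann problem
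$$-\rho_t-\Delta\rho-2|\nabla\tm|^2\rho=f,\qquad\|f(t)\|_{(H^1)^*}\le\lambda^{-C}e^{-D/2},$$
where $f$ does not depend on $\rho_T$.

We choose $\rho_T$ so that $\rho$ does not grow backward in time. Let $\mathcal S=-\Delta-2|\nabla M|^2$, and let $P_Y$ be the projection onto its negative spectral subspace $Y$. On $Y$ we have $\|\cdot\|_{H^1}\le C\mu\|\cdot\|$. Since $T-t_3=2\sigma$, the affine map $Y\ni\rho_T\mapsto P_Y\rho(t_3)$ has linear part $I+O(\mu\sqrt\sigma)$. So there is $\rho_T\in Y$, of norm at most $\lambda^{-C}e^{-D/2}$, for which
$$P_Y\rho(t_3)=-\int_{t_2}^{t_3}e^{(t_3-t)\mathcal S}P_Yf\,dt .$$
This means that $P_Y\rho(t_2)=0$. On $[t_2,t_3]$ we now estimate $P_Y\rho$ forward in time and $(1-P_Y)\rho$ backward in time. Both evolutions are contractions, and the remaining intervals are short. It follows that
\begin{equation}\label{ADJ}
\sup_{[t_0,T]}\|\phi_1(t)\|\le\lambda^{-C}e^{-D/2}.
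\end{equation}
We put $m_\Omega=\tm(T)-\phi_1(T)$, and $\phi=\phi_1$ on $[t_1,T]$.

\emph{Step 4: the remaining data.} On $[t_0,t_1]$ we have $\tm=e_3$ and $\tu=0$. There the spatial mean $\bar\phi$ of $\phi_1$ is constant in time, and $\mathcal L^*\bar\phi=0$. On this interval set
$$\phi=\bar\phi+\sigma^{-1}(t-t_0)(\phi_1-\bar\phi),\qquad\text{so that}\qquad\mathcal L^*\phi=-\sigma^{-1}(\phi_1-\bar\phi).$$
Let $e(t)$ minimize $\int_\Omega\frac14|\nabla e|^4+\sigma^{-1}(\phi_1-\bar\phi)\cdot e$ among the fields of mean zero. Its Euler-Lagrange equation is the first equation in \eqref{AS}. Moreover,
$$\|\nabla e\|_6^3\le C\sigma^{-1}\|\phi_1-\bar\phi\|\le1.$$
This follows from the translation argument of \cite{Sa}. After flattening and reflecting at the boundary, one compares $e$ with its local translates. Uniform convexity then bounds $\nabla e$ in $B^{1/4}_{4,\infty}(\Omega)\subset L^6(\Omega)$. Put $e=0$ at all other times, and let $m_d=\tm-e$.

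On $[0,t_0]$ we take $\tm$, $\tu$ and $\phi$ constant in space. They solve the state and adjoint equations, coupled by
$$\tu=-\phi\times\tm-\tm\times(\phi\times\tm),$$
backward from $(\tm,\phi)(t_0)=(e_3,\bar\phi)$. This is a system of ordinary differential equations with $|\phi'|\le C|\phi|^2$. So the solution exists on $[0,t_0]$, with $|\phi|\le2|\bar\phi|$ and $\tu\cdot\tm=0$. Let $m_0=\tm(0)$. By construction $\phi$ is the adjoint state, and it satisfies the bound \eqref{ADJ} on $[0,T]$.

The control $\tu$ is smooth in $x$ and spatially constant near $\partial\Omega$. So \eqref{DER} reads $\mathcal I'(\tu)h=\int_{\Omega_T}\gamma\cdot h$, where
$$\gamma=\tu-\Delta\tu+\phi\times\tm+\tm\times(\phi\times\tm).$$
For $t<t_0$ we have $\gamma=0$, and we take $[a_j,b_j]=[-1,1]$. For $t>t_0$ we take $[a_j,b_j]=[\tu_j,\tu_j+1]$ where $\gamma_j\ge0$, and $[a_j,b_j]=[\tu_j-1,\tu_j]$ elsewhere. Take any $R>2\mathcal I(\tu)$. Then $\tu$ is admissible and stationary.

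\emph{Step 5: better controls.} On $[0,t_0]$, choose rotations $O(t)$ with $O(t)e_3=\tm(t)$, $O(t_0)=I$ and $|O'|\le C$. Extend $m_\epsilon$ to this interval by
$$m_\epsilon(t)=O(t)\,S\big(\epsilon t\zeta_0/(2t_0)\big).$$
Then $m_\epsilon(0)=m_0$. Let $u_\epsilon=u[m_\epsilon]$ for $t<t_0$, and $u_\epsilon=\tu$ for $t>t_0$. Then $G(u_\epsilon)=m_\epsilon$. For small $\epsilon$ we have $a\le u_\epsilon\le b$, because $\zeta_0$ is smooth.

Expand $\mathcal I(u_\epsilon)$ in $\epsilon$. The first-order term vanishes, since $\gamma=0$ for $t<t_0$. The control cost changes only on $[0,t_0]$, and the tracking term is $O(\epsilon^4)$ outside $[t_0,t_1]$. On $[0,t_1]$ the perturbation has not yet been amplified, and its first two $\epsilon$-derivatives are bounded by $\lambda^{-C}$ in the norm of $\cM$. So these two parts of the cost contribute at most $\lambda^{-C}$ to the coefficient of $\epsilon^2$. The terminal cost contributes $\frac12\|z(T)\|^2+(\phi(T),y(T))$. Since $y\cdot\tm=-\frac12|z|^2$, the estimates \eqref{VAR} and \eqref{ADJ} give
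$$\lim_{\epsilon\to0}\frac{\mathcal I(u_\epsilon)-\mathcal I(\tu)}{\epsilon^2}\le\lambda^{-C}-ce^{D/2}<0$$
for large $k$. Thus $u_\epsilon\in\mathcal U_{ad}$ for small $\epsilon$, and $\tu$ is not a local minimizer. To obtain (i), take the largest $k$ with $Ck^3\lambda^{-2}\le K$.

For (ii), keep $\tm=e_3$ on $[t_0,t_4]$. Take $\tu=-\lambda^{-2}\chi(s)e_3$ on $[t_2,t_3]$, and $\tu=0$ on the rest of $[t_0,t_4]$. By \eqref{LIN}, the role of $\cN$ is now played by $-\Delta-\lambda^{-2}\chi(s)$. Its lowest eigenvalue lies between $-\lambda^{-2}$ and $-\frac12\lambda^{-2}$, as one sees by testing with the first Dirichlet eigenfunction of $B_{e^2\lambda}$. Also $\|(\tu\cdot\tm)_-\|^2_{L^2(\Omega_T)}\le C\lambda^{-2}$. The rest of the proof is unchanged, with $Y=\{0\}$, and we take the largest $k$ with $C\lambda^{-2}\le K$.
\end{proof}

\end{document}
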